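\documentclass[preprint,3p,times,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theoremA}{Theorem A}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\St}{\mathscr S}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\one}{\mathbf 1}

\begin{document}
\begin{frontmatter}
\title{Markov controls for finite-horizon continuous-time Markov decision processes with non-integrable costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether memory can lower the expected total cost of a finite-horizon decision process when the costs have both signs and satisfy no integrability condition. In discrete time it can: in an example of Liao and Shao, every Markov policy costs $+\infty$ and a policy with memory costs $-\infty$. We study continuous time, with a countable state space, measurable data, and rates and running costs that are bounded at each state. For uniformly bounded rates we prove that memory gives no advantage, provided that every Markov control has an expected cost in $[-\infty,\infty]$. This proviso cannot be dropped. For unbounded rates under which no Markov control explodes, the same conclusion holds provided that every control has an expected cost. The last result has a discrete-time counterpart for almost surely convergent cost series.
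\end{abstract}
\end{frontmatter}

\section{Introduction}

\noindent The controller of a continuous-time Markov decision process (CTMDP) may consult the past of the system, and much of the theory rests on the fact that doing so brings no gain. Liao and Shao \cite{LS} examined this point for delay-dependent controls, which read the state at the times $t,t-r_0,\ldots,t-mr_0$. For bounded rates and bounded costs, under some further conditions, they concluded that a Markov control is optimal in this class. They also raised the problem of finding conditions under which the value does not depend on the class of controls.

The classical argument is due to Derman and Strauch \cite{DS}. One replaces a policy by a Markov policy with the same state-action marginals, and computes the expected cost from the marginals. The second step exchanges an expectation with a sum over time. It is therefore assumed that the positive parts of the costs, or the negative parts, have a finite expected sum; see van Hee \cite{vH} and Feinberg \cite{F82}. In continuous time, the most general result known to us is that of Feinberg, Mandava and Shiryaev \cite{FMS}. It allows Borel spaces and unbounded rates, and it too treats signed costs by integrating the two parts separately. The approach through the optimality equation in \cite{GHH} bounds the costs by a Lyapunov function.

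The criterion in \cite{LS} is the expectation of the total cost, which can exist without any such condition. The appendix of \cite{LS} shows that memory may then matter in discrete time. A state $\xi\geq1$ with $\p(\xi=j)\propto j^{-2}$ is drawn, the cost $\xi$ is paid, and the state is reset. An action $a\in\mathbb Z_+$ then earns $2a$, and a penalty makes randomization useless. Every Markov policy has expected cost $+\infty$, whereas $a=\xi$ gives $-\infty$. By letting $a$ be the next state, one can even make the costs independent of the action. Further examples with infinite expected losses are collected in \cite{Piu}.

Can the same thing happen in continuous time? We answer this question for a countable state space, with rates and running costs bounded at each state. Write $C$ for the total cost, and say that a control \emph{has an expected cost} if $\E C^+$ or $\E C^-$ is finite. Our results are the following.

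(i) Let the rates be bounded by $M$. If every Markov control has an expected cost, then no control has an expected cost below the Markov value (Theorem \ref{main} and Corollary \ref{cor}). Thus the example of \cite{LS} has no analogue here. No continuity, compactness, convexity or growth condition is needed. The hypothesis on Markov controls cannot be removed, even for controls with a single delay (Example \ref{ex}).

(ii) For such rates, memory increases the largest possible value of $\E|C|$ by at most a factor depending only on $MT$, where $T$ is the horizon. If $C$ is integrable under every Markov control, then it is integrable under every control (Corollary \ref{cor}).

(iii) Let the rates be unbounded, with no Markov control exploding. If all controls with given marginals have an expected cost, then these costs coincide and are at least the Markov value (Theorem \ref{unb}). In our setting, this hypothesis is weaker than the separate integrability used in \cite{FMS}. The Appendix gives a discrete-time version on Borel spaces, for cost series that converge almost surely.

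The reason for (i) is that a process with bounded rates stays where it is until time $T$ with probability at least $\e^{-MT}$, so a loss cannot be reliably cancelled by later jumps. For (iii), we show that a control alternating between two controls with equal marginals and different costs would have no expected cost. The closest earlier idea is the observation of Simons \cite{Sim} that $\E(Y+Z)$, when it exists, is determined by the laws of $Y$ and $Z$, while this fails for three summands. We also use the standard tools of Baire category, chattering controls and loop erasure.

Section 2 describes the model. Section 3 reproduces the marginals of any control by a mixture of Markov controls. Bounded rates are treated in Section 4 and unbounded rates in Section 5.

\section{Formulation and assumptions}

\noindent Let $\St=\{1,2,\ldots\}$, let $T>0$, and let the process start from $o=1$ at time $0$. The action space $A$ is a standard Borel space. The rates $q_{ij}(a)\geq0$, $j\neq i$, are Borel in $a$, and $q_i(a)=-q_{ii}(a)=\sum_{j\neq i}q_{ij}(a)$. The costs $f:[0,T]\times\St\times A\to\mathbb R$ and $g:\St\to\mathbb R$ are Borel. The setting of \cite{LS} has $A=\mathscr P(U)$, with data that need not be affine in the measure. The usual randomized policies correspond to the affine case.

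A \emph{history} is a sequence $\omega=(t_1,i_1,\ldots,t_n,i_n)$, $n\geq0$, of jump times and states; we put $t_0=0$ and $i_0=o$. Histories carry the measure $\dd\omega$, which is Lebesgue measure in the times and counting measure in the other variables.

\begin{definition}
A \emph{control} consists of a random seed $\xi$, with values in a standard Borel space, and a Borel map $\alpha(\xi,\omega,t)\in A$. The action at time $t$ is $\mu_t=\alpha(\xi,\omega,t)$, where $\omega$ lists the jumps before $t$. The state $\Lambda_t$ jumps from $i$ to $j$ with intensity $q_{ij}(\mu_t)$. We require the number $N$ of jumps in $[0,T]$ to be almost surely finite. A \emph{Markov control} has the form $\mu_t=h(t,\Lambda_{t-})$ and uses no seed.
\end{definition}

The delay-dependent controls $\mu_t=h(t,\Lambda_t,\Lambda_{(t-r_0)\vee0},\ldots,\Lambda_{(t-mr_0)\vee0})$, for almost every $t$, are included. We use the following conditions, the first of them throughout.

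\medskip
\noindent\textbf{Assumptions}:
\begin{itemize}
\item[(A1)] For each $i$, $M_i:=\sup_aq_i(a)<\infty$ and $\sup_{t,a}|f(t,i,a)|<\infty$.
\item[(A2)] No Borel rule $\mu_t=h(t,\Lambda_{t-})$ leads to explosion in $[0,T]$.
\item[(A3)] $M:=\sup_iM_i<\infty$.
\end{itemize}

Condition (A3) implies (A2), and is part of hypothesis (H1) in \cite{LS}. By (A1), the total cost
\[
C=\int_0^Tf(t,\Lambda_t,\mu_t)\,\dd t+g(\Lambda_T)
\]
is finite. If $\alpha$ has an expected cost, put $J(\alpha)=\E^\alpha C\in[-\infty,\infty]$. Let $V$ and $V^M$ be the infima of $J$ over the controls, respectively the Markov controls, that have an expected cost, with $\inf\emptyset=+\infty$.

\begin{example}
Suppose that the only jumps are $i\to i+1$, with rates in $[1,2]$. Let $f(t,i,a)=\lambda_i\cos(\lambda_it)$ with $\lambda_i=(i!)^2$, and let $g=0$. Then $|C|\leq2(N+1)$ is integrable under every control. However, $\E\int_0^Tf^+\dd t=\E\int_0^Tf^-\dd t=\infty$, so the classical condition fails.
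\end{example}

We record some standard facts. Given the seed, the history on $[0,t]$ has the density
\begin{equation}\label{dens}
\Pi(\omega)\exp\Big(-\int_0^tq_{\Lambda_s}(\mu_s)\,\dd s\Big),\qquad \Pi(\omega)=\prod_{k=1}^nq_{i_{k-1}i_k}(\mu_{t_k}).
\end{equation}
If the state at a stopping time is $i$, the conditional probability of no further jump is at least $\e^{-M_iT}$. We call this the \emph{freezing bound}.

The marginals of $\alpha$ are described by the measure
\[
\eta^\alpha(\dd t,i,\dd a)=\p^\alpha(\Lambda_t=i,\ \mu_t\in\dd a)\,\dd t=p_t(i)\,\sigma(\dd a|t,i)\,\dd t,
\]
where $p_t(i)=\p^\alpha(\Lambda_t=i)$ and $\sigma$ is a Borel kernel. We write $\alpha\sim\beta$ if $\eta^\alpha=\eta^\beta$. For $\varphi\geq0$, the jump times $T_k$ satisfy
\begin{equation}\label{comp}
\E^\alpha\sum_{k=1}^N\varphi(T_k,\Lambda_{T_k-},\Lambda_{T_k})=\int\sum_{j\neq i}\varphi(t,i,j)q_{ij}(a)\,\dd\eta^\alpha.
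\end{equation}
The expected numbers of exits from and entries into a given state are finite. Hence
\begin{equation}\label{fwd}
p_t(j)=\delta_{oj}+\int_0^t\sum_ip_s(i)\int q_{ij}(a)\,\sigma(\dd a|s,i)\,\dd s,
\end{equation}
and $\eta^\alpha$ determines $p_t$ for every $t$. Iterating the integral form of a forward equation shows that any nonnegative solution dominates the marginals of the corresponding Markov chain before explosion. We also use that a Borel kernel can be sampled by a Borel function of its parameter and a uniform variable \cite[Lemma 3.22]{Kal}.

Finally, let $B\ni o$ be finite. The jumps between $B$ and its complement cut the path into \emph{inner} and \emph{outer sojourns}. The cost of a sojourn is the integral of $f$ over it, plus $g(\Lambda_T)$ for the last one. The absolute costs of all inner sojourns add up to at most
\[
b_B=T\sup_{t,\,a,\,i\in B}|f(t,i,a)|+\max_{i\in B}|g(i)|.
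\]

\section{Mixtures of Markov controls}

\noindent The kernel $\sigma$ need not correspond to a Markov control, because the data are not affine. We replace it by a mixture. In discrete time such mixtures are classical \cite{F82}, and finite mixtures are used for constrained CTMDPs in \cite{GHZ}.

\begin{proposition}\label{mix}
Assume $\mathrm{(A1)}$ and $\mathrm{(A2)}$. For every control $\alpha$ there is a Borel family $(h_u)_{u\in[0,1]}$ of Markov controls such that the control $\beta$, which draws $u$ uniformly and then follows $h_u$, satisfies $\beta\sim\alpha$.
\end{proposition}

\begin{proof}
Choose a Borel map $H(t,i,x)\in A$, $x\in\mathbb R$, that sends Lebesgue measure on $[0,p_t(i)]$ to $p_t(i)\sigma(\cdot|t,i)$. Put $G_{ij}(t,y)=\int_0^yq_{ij}(H(t,i,x))\,\dd x$ and consider
\begin{equation}\label{ode}
m_j(t,u)=u\delta_{oj}+\int_0^t\sum_iG_{ij}(s,m_i(s,u))\,\dd s.
\end{equation}
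By \eqref{fwd}, $p$ is a solution for $u=1$.

\textbf{Step 1.} Restricted to $i,j\leq n$, the system is globally Lipschitz and has a unique solution $m^n$, with $m^n(\cdot,0)=0$. We have
\[
G_{ij}(t,y)-G_{ij}(t,y')=(y-y')\int_0^1q_{ij}\big(H(t,i,y'+\theta(y-y'))\big)\,\dd\theta.
\]
So the difference of two solutions solves a linear forward equation with nonnegative off-diagonal coefficients and nonpositive row sums. Such an equation preserves nonnegativity, also with a nonnegative source. Without a source it does not increase the total mass. Thus $m^n\geq0$, and for $u'\leq u$,
\begin{equation}\label{lip}
m^n_j(t,u')\leq m^n_j(t,u),\qquad\sum_j\big(m^n_j(t,u)-m^n_j(t,u')\big)\leq u-u'.
\end{equation}
Both $m^{n+1}$ and $p$ solve the $n$th system with an extra nonnegative source, so $m^n\leq m^{n+1}\leq p$. By dominated convergence, $m=\lim m^n$ solves \eqref{ode}. It satisfies \eqref{lip} and $0\leq m\leq p$.

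\textbf{Step 2.} Put $h_u(t,i)=H(t,i,m_i(t,u))$, and let $r_i(t,u)$ be a Borel version of $\partial_um_i(t,u)$. Then $r_i\geq0$ and $\sum_ir_i\leq1$ almost everywhere. For bounded Borel $\varphi$, the substitution rule for monotone Lipschitz functions gives
\begin{equation}\label{sub}
\int_0^{m_i(t,u)}\varphi(H(t,i,x))\,\dd x=\int_0^u\varphi(h_v(t,i))\,r_i(t,v)\,\dd v.
\end{equation}
Insert this into \eqref{ode} and differentiate in $u$. For almost every $(t,u)$,
\[
r_j(t,u)=\delta_{oj}+\int_0^t\sum_ir_i(s,u)\,q_{ij}(h_u(s,i))\,\dd s.
\]
Hence $r_j(t,u)\geq\p^{h_u}(\Lambda_t=j)$ almost everywhere. By (A2) the right side sums to one, so equality holds. It follows that $\sum_jm_j(t,1)=1$, and therefore $m(t,1)=p_t$, for almost every $t$. Now \eqref{sub} with $u=1$ says that $\eta^\beta=\eta^\alpha$.
\end{proof}

\section{Sufficiency of Markov controls for bounded rates}

\noindent In this section (A1) and (A3) hold. A \emph{relaxed rule} is a Borel kernel $\rho(\dd a|t,i)$. It defines a Markov chain whose rates $q^\rho_{ij}(t)$ and running cost $f^\rho(t,i)$ are the $\rho$-averages of $q_{ij}$ and $f$. Relaxed rules serve only as a tool, and we assume nothing about them.

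\begin{lemma}\label{ub}
Suppose that $\E^hC^-<\infty$ for every Markov control $h$. Then $K:=\sup_h\E^hC^-$ is finite, and $\E^\rho C^-\leq K$ for every relaxed rule $\rho$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Draw an edge $i\to j$ if $q_{ij}(a)>0$ for some $a$, and discard the states that cannot be reached from $o$. Modulo null sets, the Markov controls form a complete metric space for the distance
\[
\sum_i2^{-i}\,\mathrm{Leb}\{t:h(t,i)\neq h'(t,i)\}.
\]
Indeed, a sequence with summable increments is eventually constant at almost every $(t,i)$. Along such a sequence, the density \eqref{dens} and the cost converge for almost every history. By Fatou's lemma, $h\mapsto\E^hC^-$ is lower semicontinuous.

Baire's theorem shows that this function is bounded on a ball. So there are $h_0$, a finite set $F$, $\delta\in(0,T]$ and $K_0<\infty$ such that $\E^hC^-\leq K_0$ whenever, for each $i\in F$, $h(\cdot,i)$ differs from $h_0(\cdot,i)$ on a set of measure at most $\delta$.

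\textbf{Step 2.} Let $d(i)$ be the graph distance from $o$ to $i$, and fix a tree of shortest paths. Let $B$ consist of $o$ and the tree paths to $F$. Divide $[0,T]$ into finitely many intervals $I_l$ of length at most $\delta$.

Take any Markov control $h$. Let $y(t,j)$ be the expected negative part of the cost of an outer sojourn that starts at $(t,j)$. Put $z(t,i)=\sum_{j\notin B}q_{ij}(h(t,i))y(t,j)$. Reaching $i$ takes at least $d(i)$ jumps, so $\p^h(\Lambda_t=i)\leq(Mt)^{d(i)}$ and
\begin{equation}\label{up}
\E^hC^-\leq b_B+\sum_{i\in B}\int_0^T(Mt)^{d(i)}z(t,i)\,\dd t.
\end{equation}

For $i\in B$, define a Markov control $h_{i,l}$ as follows. It equals $h$ outside $B$ and on $I_l\times\{i\}$. At each strict ancestor of $i$, during $[0,\delta]$, it uses a fixed action with a positive rate along the tree path to $i$. Elsewhere it equals $h_0$. Then $\E^{h_{i,l}}C^-\leq K_0$.

By \eqref{dens}, under $h_{i,l}$ the probability of being at $i$ at time $t$ without having left $B$ is at least $\kappa t^{d(i)}$, where $\kappa>0$ does not depend on $h$. Let $Y$ be the cost of the first outer sojourn, with $Y=0$ if there is none. If this sojourn lasts until $T$, or if no jump follows the return to $B$, then $Y^-\leq C^-+b_B$. The freezing bound gives
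\[
\kappa\int_{I_l}t^{d(i)}z(t,i)\,\dd t\leq\E^{h_{i,l}}Y^-\leq\e^{MT}(K_0+b_B).
\]
Summing over $i$ and $l$ bounds the right side of \eqref{up} independently of $h$. Thus $K<\infty$.

\textbf{Step 3.} Let $H(t,i,\cdot)$ send the uniform law to $\rho(\cdot|t,i)$. With independent uniform variables $U_k$, put $h_n(t,i)=H(t,i,U_{\lfloor nt\rfloor})$. Fix a history $\omega$. Its cost under $h_n$ and the integral in \eqref{dens} are bounded, have variance $O(1/n)$, and have as means their values under $\rho$. The product $\Pi(\omega)$ is bounded too. For large $n$ its factors are independent, so its mean is also its value under $\rho$. Hence the mean of the density times $C^-$ converges to the corresponding quantity for $\rho$. Fatou's lemma yields $\E^\rho C^-\leq K$.
\end{proof}

\begin{theorem}\label{main}
Assume $\mathrm{(A1)}$, $\mathrm{(A3)}$, and that $\E^hC^-<\infty$ for every Markov control $h$. Let $\alpha$ be a control with $\E^\alpha C^+<\infty$. Then every control $\gamma\sim\alpha$ satisfies
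\begin{equation}\label{est}
\E^\gamma|C|\leq c\,(K+\E^\alpha C^+)<\infty,\qquad J(\gamma)=J(\alpha),
\end{equation}
where $c$ depends only on $MT$. Moreover, some Markov control $h$ has an integrable cost and $J(h)\leq J(\alpha)$.
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$. A Borel function whose infimum over $a$ is finite has a universally measurable $\varepsilon$-minimizer \cite[Proposition 7.50]{BS}. After a change on a null set, we obtain a Markov control $h_*$ with $f(t,i,h_*(t,i))\leq\inf_af(t,i,a)+\varepsilon$ for almost every $t$. Put
\[
\psi_*(t,i)=\int_t^Tf(s,i,h_*(s,i))\,\dd s+g(i),\qquad R=\e^{MT}(\E^\alpha C^++\varepsilon T+2K).
\]

\textbf{Step 1.} We first stop the process on leaving a finite set. Let $B=\{1,\ldots,\ell\}$, let $\tau$ be the exit time from $B$, and set
\[
Z_t=\int_0^{t\wedge\tau}f(s,\Lambda_s,\mu_s)\,\dd s+\psi_*(t\wedge\tau,\Lambda_{t\wedge\tau}).
\]
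Under a relaxed rule $\rho$, the integrand is $f^\rho$. If no jump follows $t\wedge\tau$, then $Z_t\leq C+\varepsilon T$. For the rule that equals $\rho$ on $[0,t]\times B$ and $h_*$ elsewhere, the same event gives $Z_t=C$. The freezing bound and Lemma \ref{ub} therefore imply
\begin{equation}\label{two}
\E^\alpha Z_t^+\leq\e^{MT}(\E^\alpha C^++\varepsilon T),\qquad\E^\rho Z_t^-\leq\e^{MT}K\quad\text{for every }\rho.
\end{equation}

Write $\p^\alpha(t<\tau,\Lambda_t=i,\mu_t\in\dd a)=p^B_t(i)\sigma_B(\dd a|t,i)$, with $\sigma_B=\sigma$ where $p_t^B(i)=0$. The vector $p^B$ solves the finite forward equation on $B$ with rates $q^{\sigma_B}$. By uniqueness, it also gives the marginals of the rule $\sigma_B$ before $\tau$.

Consequently the integral in $Z_t$, which is bounded, has the same mean under $\alpha$ and $\sigma_B$. The pair $(t\wedge\tau,\Lambda_{t\wedge\tau})$ has the same law under both. By \eqref{two}, the term involving $\psi_*$ has integrable positive and negative parts. Hence $\E^{\sigma_B}Z_t=\E^\alpha Z_t$, and
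\begin{equation}\label{zb}
\E^{\sigma_B}|Z_t|=\E^\alpha Z_t+2\E^{\sigma_B}Z_t^-\leq R,\qquad 0\leq t\leq T.
\end{equation}

\textbf{Step 2.} We next bound the part of the cost that depends on the action. Define
\[
w_B(s,i)=\min_{x\in\mathbb R}\int|f(s,i,a)-x|\,\sigma_B(\dd a|s,i),\qquad W_B(t)=\sum_{i\in B}\int_0^tp_s^B(i)w_B(s,i)\,\dd s.
\]
By (A1), $W_B(T)<\infty$. Split $\sigma_B$ into two halves at the lower median of $f(s,i,\cdot)$, dividing the mass at the median as needed. This gives relaxed rules $\sigma_\pm$ with
\[
\sigma_B=\tfrac12(\sigma_++\sigma_-),\qquad f^{\sigma_\pm}=f^{\sigma_B}\pm w_B.
\]
Take independent fair signs $\zeta=(\zeta_i)$, and consider the rule that uses $\sigma_{\zeta_i}$ at state $i$. Denote its quantities by $\Pi^\zeta$ and $Z_t^\zeta$, and those of $\sigma_B$ by $\Pi$ and $Z_t$.

Let $\Omega_t$ be the set of histories on $[0,t]$ whose states $i_0,\ldots,i_n$ are distinct and lie in $B$. For $\omega\in\Omega_t$ and $\zeta_{i_n}=-1$,
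\begin{equation}\label{path}
\int_{t_n}^tw_B(s,i_n)\,\dd s\leq(Z_t^\zeta)^-+Z_t^++\int_0^{t_n}w_B(s,\Lambda_s)\,\dd s.
\end{equation}
Multiply by $2\cdot\one_{\{\zeta_{i_n}=-1\}}\Pi^\zeta(\omega)$. Since the states are distinct, the mean of this weight over $\zeta$ is $\Pi(\omega)$. Average over $\zeta$ and integrate over $\Omega_t$.

The left side becomes $\sum_{i\in B}\int_0^tL(s,i)w_B(s,i)\,\dd s$, where
\[
L(s,i)=\int_{\{\omega\in\Omega_s:\ i_n=i\}}\Pi(\omega)\,\dd\omega.
\]
We claim that $L(s,i)\geq p^B_s(i)$. Construct the chain of $\sigma_B$ from independent Poisson processes of arrows $j\to j'$ with intensities $q^{\sigma_B}_{jj'}$. Then $L(s,i)$ is the expected number of time-ordered self-avoiding chains of arrows from $o$ to $i$ in $[0,s]\times B$. If $\Lambda_s=i$ and $s<\tau$, erasing the loops of the path produces such a chain. This proves the claim, so the left side is at least $W_B(t)$.

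On the right side, $\Pi$ and $\Pi^\zeta$ are at most $\e^{MT}$ times the corresponding densities \eqref{dens}. By \eqref{two} and \eqref{zb}, the first two terms of \eqref{path} contribute at most $2\e^{2MT}K+\e^{MT}R\leq2\e^{MT}R$. The third contributes at most
\[
\e^{MT}\,\E^{\sigma_B}\sum_{T_k\leq t}\int_0^{T_k\wedge\tau}w_B(s,\Lambda_s)\,\dd s\leq M\e^{MT}\int_0^tW_B(s)\,\dd s,
\]
because the jump intensity is at most $M$. Gronwall's inequality gives
\begin{equation}\label{wb}
W_B(T)\leq c_1R,\qquad c_1=2\exp\big(MT+MT\e^{MT}\big).
\end{equation}

\textbf{Step 3.} Let $\ell\to\infty$. The measures $p_t^B(i)\sigma_B(\cdot|t,i)$ increase to $p_t(i)\sigma(\cdot|t,i)$. Hence $\sigma_B\to\sigma$ in total variation for almost every $(t,i)$. For almost every history, the density and the cost under $\sigma_B$ then converge to those under $\sigma$. The history lies in $B$ for large $\ell$, and then $Z_T=C$.

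The mean deviation from the mean is at most twice the mean deviation from a median. Fatou's lemma, applied to \eqref{zb} and \eqref{wb}, thus gives
\begin{equation}\label{lim}
\E^\sigma|C|\leq R,\qquad\int|f(t,i,a)-f^\sigma(t,i)|\,\dd\eta^\alpha\leq2c_1R.
\end{equation}

\textbf{Step 4.} Finally, we write $C$ as a sum of absolutely integrable terms. Put
\[
\psi(t,i)=\int_t^Tf^\sigma(s,i)\,\dd s+g(i),\qquad\Delta_k=\psi(T_k,\Lambda_{T_k})-\psi(T_k,\Lambda_{T_k-}).
\]
Under every control, a telescoping sum gives
\begin{equation}\label{dec}
C=\psi(0,o)+\sum_{k=1}^N\Delta_k+\int_0^T\big(f(t,\Lambda_t,\mu_t)-f^\sigma(t,\Lambda_t)\big)\,\dd t.
\end{equation}
Let $S_k=\psi(0,o)+\Delta_1+\cdots+\Delta_k$. Under the rule $\sigma$ we have $C=S_N$. The freezing bound at the time of the $k$th jump gives
\[
\E^\sigma|C|=\sum_{k\geq0}\E^\sigma\big[|S_k|;N=k\big]\geq\e^{-MT}\sum_{k\geq0}\E^\sigma\big[|S_k|;N\geq k\big].
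\]
It follows that
\begin{equation}\label{jump}
|\psi(0,o)|+\E^\sigma\sum_{k=1}^N|\Delta_k|\leq2\e^{MT}R.
\end{equation}
By \eqref{fwd} and (A3), the chain of $\sigma$ has the marginals $p_t$. So by \eqref{comp}, the bound \eqref{jump} also holds under every $\gamma\sim\alpha$.

Together with \eqref{lim} and \eqref{dec}, this gives $\E^\gamma|C|\leq2(\e^{MT}+c_1)R$. It also shows that the expectation of each term in \eqref{dec} is an absolutely convergent expression in $\eta^\alpha$ alone. Letting $\varepsilon\to0$ proves \eqref{est}.

Apply \eqref{est} to the mixture of Proposition \ref{mix}. Almost every $h_u$ has an integrable cost, and $J(\alpha)=\int_0^1J(h_u)\,\dd u$. One of these controls satisfies $J(h_u)\leq J(\alpha)$.
\end{proof}

\begin{corollary}\label{cor}
Assume $\mathrm{(A1)}$ and $\mathrm{(A3)}$.
\begin{itemize}
\item[(a)] If every Markov control has an expected cost, then $V=V^M$.
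\item[(b)] If $C$ is integrable under every Markov control $h$, then
\[
\sup_\alpha\E^\alpha|C|\leq2c\,\sup_h\E^h|C|<\infty.
\]
\end{itemize}
\end{corollary}

\begin{proof}
(a) If $\E^hC^-=\infty$ for some Markov $h$, then $J(h)=-\infty$ and both values are $-\infty$. Otherwise Theorem \ref{main} applies to every $\alpha$ with $J(\alpha)<\infty$.

(b) Lemma \ref{ub}, applied to $C$ and $-C$, shows that $K_1=\sup_h\E^h|C|$ is finite. Given $\alpha$, let $\beta\sim\alpha$ be the mixture of Proposition \ref{mix}. Then $\E^\beta C^+\leq K_1$, and Theorem \ref{main} applied to $\beta$ gives $\E^\alpha|C|\leq2cK_1$.
\end{proof}

The hypothesis in (a) cannot be omitted.

\begin{example}\label{ex}
Let $T=2$ and $A=[0,1]$, identified with $\mathscr P(\{0,1\})$. List the states as $o$ followed by the blocks $(x_n,y_n,z_n,b_n,c_n)$, $n\geq1$. Put
\[
L_n=(n+2)!,\qquad G_n=2^nL_n^2,\qquad\varepsilon_n=4^{-n}/L_n.
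\]
The jumps $o\to x_1$, $x_n\to x_{n+1}$ and $x_n\to z_n$ have rate $1$. The jumps $o\to y_1$, $y_n\to y_{n+1}$ and $y_n\to z_n$ have rate $1/2$. Under action $a$, the jump $z_n\to b_n$ has rate $a$ and the jump $z_n\to c_n$ has rate $(1-a)\varepsilon_n$. There are no other jumps. The rates are affine, bounded by $2$, and of range $5$, so they satisfy (H1)--(H3) of \cite{LS}. The only nonzero costs are
\[
f(x_n)=-G_n,\qquad g(b_n)=L_n,\qquad g(c_n)=4G_n.
\]

Under any control, the process reaches $x_n$ by time $1$ and stays there with probability at least $\e^{-4}/n!$. Then $C\leq-G_n$, so $\E C^-=\infty$.

A path to $b_n$ or $c_n$ has $n+2$ jump times, which range over a simplex of volume $2^{n+2}/L_n$. For a Markov control $h$, let $\theta_n$ be the average of $h(t_{n+2},z_n)$ over this simplex. By \eqref{dens}, paths through $y_n$ to $b_n$ contribute at least $2\e^{-4}\theta_n$ to $\E^hC^+$. Paths through $x_n$ to $c_n$ have $C\geq2G_n$, and contribute at least $8\e^{-4}(1-\theta_n)$. Hence $\E^hC^+=\infty$, and no Markov control has an expected cost.

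Now use the delay-dependent control with $\mu_t=1$ if $\Lambda_{(t-1)\vee0}\in\{x_1,x_2,\ldots\}$, and $\mu_t=0$ otherwise. It reaches $b_n$ only through $x_n$. In that case $C>0$ requires a holding time at $x_n$ shorter than $L_n/G_n$. These paths contribute at most $2L_n^2/G_n=2^{1-n}$ to $\E C^+$.

Paths through $y_n$ to $c_n$ have probability at most $2\varepsilon_n/L_n$. A path through $x_n$ reaches $c_n$ only if the delayed state at its last jump is $o$ or $z_n$. This forces $t_{n+1}-t_1\leq1$, so such paths have probability at most $4\varepsilon_n/n!$. The contribution of $c_n$ is therefore at most $2^{2-n}\big(2+4(n+1)(n+2)\big)$. These bounds are summable, so this control has expected cost $-\infty$. Thus $V=-\infty$ and $V^M=\inf\emptyset=+\infty$.
\end{example}

\section{Sufficiency of Markov controls for unbounded rates}

\noindent Without (A3), the freezing bound is uniform only on finite sets. This is still enough to show that, for fixed marginals, the expected cost is decided outside any finite set.

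\begin{lemma}\label{hyb}
Assume $\mathrm{(A1)}$. Let $\alpha\sim\beta$ and let $B\ni o$ be finite. There is a control $\gamma\sim\alpha$ whose seed extends that of $\alpha$, and which acts as $\alpha$ on all histories contained in $B$, such that $C$ is integrable under $\gamma$ if and only if it is integrable under $\beta$. In that case $J(\gamma)=J(\beta)$.
\end{lemma}

\begin{proof}
Put $M_B=\max_{i\in B}M_i$.

\textbf{Step 1.} Let $Y_1,Y_2,\ldots$ be the costs of the outer sojourns, and let $X=\sum_l|Y_l|$. Under any control,
\begin{equation}\label{exc}
\E|C|\leq b_B+\E X,\qquad\E X\leq4\e^{M_BT}(\E|C|+b_B).
\end{equation}
The first bound is clear. For the second, put $S_l=Y_1+\cdots+Y_l$, so that $X\leq2\sum_l|S_l|$, the sum being over the outer sojourns that occur. If the $l$th of them is the last, then $|S_l|\leq|C|+b_B$. Given the past at its end, it is the last with probability at least $\e^{-M_BT}$. These events are disjoint for different $l$, so $\E\sum_l|S_l|\leq\e^{M_BT}(\E|C|+b_B)$, which implies \eqref{exc}.

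\textbf{Step 2.} Let $\nu$ be the expected counting measure of the starting points $(t,j)$ of all sojourns, including $(0,o)$. By \eqref{comp}, it is the same for $\alpha$ and $\beta$, and its mass is at most $1+2M_BT$.

For $\alpha$, mark each starting point with the seed and the history up to that point. Disintegrating the expected counting measure of the marked points gives a kernel $\kappa_\alpha(t,j)$ for the marks. Define $\kappa_\beta$ in the same way.

The control $\gamma$ follows $\alpha$ during the first sojourn. When a later inner sojourn starts at $(t,j)$, it draws a fictitious seed and past from $\kappa_\alpha(t,j)$. It then follows $\alpha$, as if this were the true past, until the sojourn ends. In outer sojourns it does the same with $\kappa_\beta$ and $\beta$. The draws use fresh uniform variables, which are added to the seed.

\textbf{Step 3.} Let $P(t,j;\cdot)$ be the subprobability law of the next starting point under this procedure. Under $\alpha$, outer sojourns start where inner ones end. Under $\beta$, inner sojourns other than the first start where outer ones end. Hence $\nu=\delta_{(0,o)}+\nu P$.

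Inner and outer sojourns alternate, so the freezing bound gives $P^2\one\leq1-\e^{-M_BT}$. Therefore $\nu=\sum_{k\geq0}\delta_{(0,o)}P^k$, which means that $\nu$ is also the measure of starting points under $\gamma$.

It follows that the expected sum of any nonnegative functional of the inner sojourns is the same for $\gamma$ and $\alpha$. For outer sojourns it is the same for $\gamma$ and $\beta$. In particular $\gamma$ does not explode, $\gamma\sim\alpha$, and $\E^\gamma X=\E^\beta X$. By \eqref{exc}, $C$ is integrable under $\gamma$ exactly when it is integrable under $\beta$. In that case $\E\sum_lY_l$ agrees under the two controls. The expected inner cost agrees as well, since it is determined by the marginals.
\end{proof}

\begin{theorem}\label{unb}
Assume $\mathrm{(A1)}$ and $\mathrm{(A2)}$. Let $\alpha$ be a control such that every control $\beta\sim\alpha$ has an expected cost. Then $J(\beta)=J(\alpha)$ for all $\beta\sim\alpha$, and $V^M\leq J(\alpha)$. In particular, $V=V^M$ if every control has an expected cost.
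\end{theorem}

\begin{proof}
The values $+\infty$ and $-\infty$ cannot both occur in the class of $\alpha$. Otherwise a fair coin toss between two such controls would have no expected cost. So within this class, Lemma \ref{hyb} gives $J(\gamma)=J(\beta)$ also when the costs are not integrable.

Write $[x]_L=(-L)\vee(x\wedge L)$. If a control has an expected cost, then $\E[C]_L$ converges to it as $L\to\infty$. Measure distances in $[-\infty,\infty]$ by $|\arctan x-\arctan y|$.

Fix $\beta\sim\alpha$. Put $\alpha_k=\alpha$ for odd $k$ and $\alpha_k=\beta$ for even $k$, and start from $\gamma_1=\alpha$ and $B_0=\emptyset$. Suppose that $\gamma_k\sim\alpha$ and $J(\gamma_k)=J(\alpha_k)$. Choose $L_k\geq k$ such that $\E^{\gamma_k}[C]_{L_k}$ is within $1/k$ of $J(\alpha_k)$. Then choose a finite set $B_k\supset B_{k-1}\cup\{1,\ldots,k\}$ with
\[
\p^{\gamma_k}(\Lambda\text{ leaves }B_k)\leq\frac1{kL_k}.
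\]
Apply Lemma \ref{hyb} to $\gamma_k$, $\alpha_{k+1}$ and $B_k$ to obtain $\gamma_{k+1}$.

Let $\gamma$ use all the seeds, and act as $\gamma_k$ on histories contained in $B_k$. These prescriptions are consistent. The controls $\gamma$ and $\gamma_k$ can be coupled to agree outside an event of probability at most $1/(kL_k)$. Hence $\gamma$ does not explode, $\gamma\sim\alpha$, and
\[
\big|\E^\gamma[C]_{L_k}-\E^{\gamma_k}[C]_{L_k}\big|\leq2/k.
\]
So $\E^\gamma[C]_{L_k}$ tends to $J(\alpha)$ along odd $k$ and to $J(\beta)$ along even $k$. By hypothesis $\gamma$ has an expected cost, and the two limits must agree.

For the mixture of Proposition \ref{mix}, Fubini's theorem now shows that almost every $h_u$ has an expected cost, and that $J(\alpha)=\int_0^1J(h_u)\,\dd u\geq V^M$.
\end{proof}

The classical condition $\E^\alpha[\int_0^Tf^-\dd t+g^-(\Lambda_T)]<\infty$ depends only on $\eta^\alpha$, and so does its analogue for positive parts. Either one therefore implies the hypothesis of Theorem \ref{unb}. We do not know whether, for unbounded rates, a hypothesis on Markov controls alone suffices as in Corollary \ref{cor}(a).

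\section*{Appendix}

We return to discrete time. Consider a decision process $(X_t,A_t)_{t\geq0}$ with standard Borel state and action spaces, a fixed initial law, Borel transition kernels, and real Borel costs $c_t=c_t(X_t,A_t,X_{t+1})$. Policies may use the whole past and private randomization. Write $\pi\sim\rho$ if $(X_t,A_t)$ has the same law under both policies for every $t$. A finite horizon is the case where $c_t=0$ for large $t$.

\begin{theoremA}
Suppose that under every policy $\rho\sim\pi$ the series $C=\sum_tc_t$ converges almost surely to a finite sum, and that $J(\rho)=\E^\rho C$ exists in $[-\infty,\infty]$. Then $J(\rho)=J(\pi)$ for all $\rho\sim\pi$. The infimum of $J$ over the nonrandomized Markov policies for which it exists is at most $J(\pi)$.
\end{theoremA}

\begin{proof}
For $\pi\sim\rho$, let $\pi*_n\rho$ follow $\pi$ until $X_n$ is observed, draw a fictitious past from its conditional law under $\rho$ given $X_n$, and then follow $\rho$. This policy has the same marginals. Its past up to $X_n$ has the law given by $\pi$, and its future from $X_n$ has the law given by $\rho$.

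We use Simons' observation \cite{Sim}. The variable $[Y]_L+[Z]_L=\int_{-Z}^Y\one_{\{|x|\leq L\}}\dd x$ has the sign of $Y+Z$, and its modulus increases to $|Y+Z|$. So $\E(Y+Z)=\lim_L(\E[Y]_L+\E[Z]_L)$ whenever the left side exists. Taking the costs before and after time $n$ as $Y$ and $Z$ gives $J(\rho*_n\rho)=J(\rho)$.

Let $\hat\pi\sim\pi$ be the randomized Markov policy that draws $A_t$ from its conditional law given $X_t$ under $\pi$. Cutting successively at the times $1,\ldots,n$ gives $J(\rho)=J(\hat\pi*_n\rho)$. The right side depends on $\rho$ only through the law of its future from $X_n$. Hence $J(\pi'*_n\rho)=J(\rho)$ for all $\pi',\rho\sim\pi$.

Let $\pi_k$ be $\pi$ for odd $k$ and $\rho$ for even $k$. Put $\gamma_1=\pi$ and $\gamma_{k+1}=\gamma_k*_{n_k}\pi_{k+1}$, so that $J(\gamma_k)=J(\pi_k)$. Here the increasing sequences $L_k\geq k$ and $n_k$ are chosen in turn. First take $L_k$ such that $\E^{\gamma_k}[C]_{L_k}$ is within $1/k$ of $J(\pi_k)$. Then take $n_k$ such that, under both $\pi$ and $\rho$,
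\[
\E\Big[2L_k\wedge\sup_{m\geq n_k}\Big|\sum_{t=n_k}^mc_t\Big|\Big]\leq2^{-k}.
\]
The policy $\gamma$ that agrees with each $\gamma_k$ before time $n_k$ satisfies $\gamma\sim\pi$. Its block from $n_l$ to $n_{l+1}$ has the law given by $\pi_{l+1}$. Comparing both truncated totals with $[\sum_{t<n_k}c_t]_{L_k}$, we obtain
\[
\big|\E^\gamma[C]_{L_k}-\E^{\gamma_k}[C]_{L_k}\big|\leq2^{-k}+\sum_{l\geq k}2^{-l}.
\]
Since $J(\gamma)$ exists, $J(\pi)=J(\gamma)=J(\rho)$.

Finally, realize $\hat\pi$ as $A_t=H_t(X_t,U_t)$ with independent uniform variables $U_t$. Conditioning on $(U_t)$ expresses $J(\pi)=J(\hat\pi)$ as an average of the costs of nonrandomized Markov policies.
\end{proof}

The example of \cite{LS} fails the hypothesis, as it must. There the total cost is $\xi-2a$. The policy that chooses $a$ as an independent copy of $\xi$ has the same marginals as the policy $a=\xi$, and its cost has no expectation.

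\end{document}
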